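\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide}

\newcommand{\PL}{{\it plt}}
\newcommand{\LA}{{\it last}}
\newcommand{\bigo}{\ensuremath{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{Approximation Schemes for Controlling Single-Line Palletizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-line palletizer receives a known sequence of $n$ labeled bins and has to
collect the bins of each label on a pallet of their own. It can reach only the first
$s$ remaining bins, and at most $p$ pallets can be under construction at any time.
For a given number $p$ of stack-up places, minimizing the storage capacity $s$ is
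NP-hard. The best guarantee known to us is the factor $\bigo(\log p)$ obtained by
Rethmann and Wanke in 2000.

We prove that this problem has a polynomial time approximation scheme. The scheme
uses no additional stack-up place, and $p$ and the pallet sizes are arbitrary. It
combines a path search in a decision graph with a new rounding theorem for linear
programs, whose error does not depend on the length of the sequence. The opposite task
of minimizing $p$ for a given $s$ behaves differently. We show that it has a
quasi-polynomial time approximation scheme, but no polynomial time approximation
scheme unless the Exponential Time Hypothesis fails.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a distribution center the bins of many customer orders leave the order-picking
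system interleaved on one conveyor. A palletizer has to separate them, so that
every order ends up on its own pallet, see \cite{Kos94,RW97} for the industrial
setting. Two resources limit what a palletizer can do. A pallet occupies a {\em
stack-up place} from its first bin to its last one, and a bin whose pallet has no
place yet must wait in a {\em storage area}. The basic control question is how little
of one resource suffices when the other one is given.

In a {\em single-line} system the storage area allows random access. An instance
consists of a sequence $q$ of $n$ bins, a storage capacity $s$, and a number $p$ of
stack-up places. Every step takes away one of the first $s$ remaining bins, and at no
time may more than $p$ pallets be started but unfinished. In a {\em multi-line} or FIFO
system the bins wait in several queues, of which only the front bins can be reached.

The single-line problem goes back to Rethmann and Wanke \cite{RW97}. They proved that
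it is NP-complete, and polynomial if $s$ or $p$ is a constant. In \cite{RW00} they
approximated the minimum storage capacity within a factor of $\bigo(\log p)$, and in
\cite{RW01} they analyzed on-line rules. Gurski, Rethmann, and Wanke
\cite{GRW15,GRW16} later studied FIFO systems by means of configuration graphs, integer
programs, and directed pathwidth. Their account of the single-line problem still
lists the logarithmic factor, and we know of no later improvement.

Our main result replaces this factor by $1+\eps$. For every fixed $\eps>0$ we
compute, in polynomial time, a processing with at most $p$ stack-up places whose storage
capacity is at most $1+\eps$ times the optimum for $p$ places (Theorem
\ref{th-ptas}). A fully polynomial scheme would imply P${}={}$NP. Much of the work
goes into respecting $p$ exactly. This matters, since a single additional place can
reduce the required capacity from $n/2$ to $1$ (Example \ref{ex-gap}).

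We proceed as follows. Section \ref{sec-prel} defines the two optimization problems
and describes processings by the starting times of the pallets. In Section
\ref{sec-hard} we show that, under the Exponential Time Hypothesis (ETH), minimizing
the number of places for a given capacity has no polynomial time approximation scheme.

Section \ref{sec-round} contains our main tool. It rounds a fractional solution in
which every fractionally waiting pallet is small compared with the storage. The
rounding needs no additional place and only an $\eps$-fraction of additional storage
(Theorem \ref{th-round}). The meaning of ``small'' depends on $\eps$ alone,
whereas a union bound over the $n$ points of time would introduce a factor $\log n$.
The proof borrows several known ideas: iterated rounding \cite{BF81,KLRTVV87},
interval decompositions from the discrepancy of permutations \cite{Boh90}, a
recursive splitting of the time axis in the spirit of \cite{BKKRT04}, and error
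correction by multiplicative weights \cite{Bla56,CMS07}. What makes them work together
is that the number of waiting bins of a pallet can only grow. This allows us to
prescribe the direction of the rounding error.

In Section \ref{sec-algo} we derive the approximation schemes. As in \cite{GRW15} we
search for a path in a graph of selected configurations, but here an arc may stand
for a whole linear program. The use of slack to combine dynamic and linear programming
is familiar from unsplittable flow on a path, see \cite{GMW22}. For a given capacity
with optimal number of places $p^*$, we obtain $(1+\eps)p^*+\bigo(\eps^{-2}\log^4 n)$
places in polynomial time and $(1+\eps)p^*$ places in quasi-polynomial time. All our
algorithms are deterministic and off-line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}\label{sec-prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

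We write $[n]=\{1,\ldots,n\}$, and $\log$ has base $2$. Let $q=(b_1,\ldots,b_n)$ be a
sequence of bins, where bin $b$ belongs to pallet $\PL(b)$. Let $T$ be the set of
pallets and $m=|T|$. While bins are being removed from $q$, a pallet is {\em open} if
some but not all of its bins are gone. An {\em $(s,p)$-processing} removes all bins
one at a time, always takes one of the first $s$ remaining bins, and never has more
than $p$ open pallets. A pallet with a single bin is never open, and deleting it does
not affect feasibility. So we assume that every pallet has at least two bins.

\begin{description}\setlength{\itemsep}{0pt}
\item[Name] {\sc Min Storage}
\item[Instance] A sequence $q$ and a positive integer $p$.
\item[Task] Find an $(s,p)$-processing of $q$ with minimum $s$. The optimum is
$s^*(q,p)$.
\end{description}

\begin{description}\setlength{\itemsep}{0pt}
\item[Name] {\sc Min Places}
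\item[Instance] A sequence $q$ and a positive integer $s$.
\item[Task] Find an $(s,p)$-processing of $q$ with minimum $p$. The optimum is
$p^*(q,s)$.
\end{description}

\begin{example}[One additional place]\label{ex-gap}
Let the labels of $q$ be $a,b,a,b,\ldots,a,b$. Then $s^*(q,2)=1$. With one place, all
bins of one pallet wait until the other pallet is finished, and so $s^*(q,1)=n/2$.
\end{example}

For a {\em time} $0\le\tau\le n$, the {\em weight} $c_t(\tau)$ of pallet $t$ is the
number of its bins among $b_1,\ldots,b_\tau$. Let $\LA(t)$ be the position of its last
bin, and let $C_\tau=\{t\mid \LA(t)\le\tau\}$. A {\em schedule} is a map $o:T\to[n]$,
which gives the {\em round} in which each pallet is started. Round $\tau$ leads from
time $\tau-1$ to time $\tau$. A schedule defines
\[
O_\tau=\{t\mid o(t)\le\tau\},\qquad A_\tau=O_\tau\setminus C_\tau,\qquad
W(\tau)=\sum_{t\notin O_\tau}c_t(\tau),
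\]
and it is determined by the chain $\emptyset=O_0\subseteq\cdots\subseteq O_n=T$. Its
{\em load} is $\max_\tau W(\tau)$. Given $p$, round $\tau\in[n]$ is {\em free} if the set
$O_{\tau-1}\setminus C_\tau=A_{\tau-1}\cap A_\tau$ has at most $p-1$ elements. The
schedule is {\em $p$-feasible} if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(S1)] $|A_\tau|\le p$ for all $\tau$, and
\item[(S2)] round $o(t)$ is free for every pallet $t$ with $o(t)\ge\LA(t)$.
\end{itemize}
Condition (S2) says that even a pallet which has arrived completely needs a place
for a moment. If $|A_\tau|\le p-1$ for all $\tau$, then both conditions hold.

\begin{lemma}\label{le-schedule}
Sequence $q$ has an $(s,p)$-processing if and only if it has a $p$-feasible schedule
of load at most $s-1$. Each can be computed from the other in polynomial time.
\end{lemma}

\begin{proof}
Given a processing, let the round of a step be the largest index of a bin removed up to
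and including this step. Let $o(t)$ be the round of the first step for $t$. After all
steps of rounds at most $\tau$, the pallets of $A_\tau$ are open, which gives (S1). If
$\tau<n$, the next step removes a bin of index greater than $\tau$. At least
$W(\tau)$ bins are still in front of it, so $W(\tau)\le s-1$. Also $W(n)=0$. After the
first step for a pallet $t$ with $o(t)=\tau$, both $t$ and the pallets of
$O_{\tau-1}\setminus C_\tau$ are open. This gives (S2).

Given a schedule, perform each round $\tau$ in three parts. First remove $b_\tau$ if its
pallet is in $O_{\tau-1}$. Then remove, pallet by pallet, all bins of the pallets in
$(O_\tau\setminus O_{\tau-1})\cap C_\tau$. Finally remove the bins among
$b_1,\ldots,b_\tau$ of the other pallets in $O_\tau\setminus O_{\tau-1}$. At the start
of the round exactly $W(\tau-1)+1\le s$ of the bins $b_1,\ldots,b_\tau$ remain, so they
can all be reached. After the first part all open pallets are in
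$O_{\tau-1}\setminus C_\tau$. The second part needs one more place, and occurs only in
free rounds. In the third part all open pallets are in $A_\tau$.
\end{proof}

Round $1$ is always free. A $p$-feasible schedule is {\em normal} if for every
$\tau\in[n]$ we have $O_\tau\cap C_\tau=C_f$, where $f$ is the last free round with
$f\le\tau$.

\begin{lemma}\label{le-normal}
Let $o$ be a $p$-feasible schedule.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $o(t)<\LA(t)$, then round $\LA(t)$ is free.
\item[(b)] There is a normal $p$-feasible schedule with the same sets $A_\tau$ and no
larger load.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\tau=\LA(t)$ we have $t\in A_{\tau-1}\setminus A_\tau$ and $|A_{\tau-1}|\le p$.

(b) For every $t$ with $o(t)\ge\LA(t)$, replace $o(t)$ by the first free round that is
at least $\LA(t)$. By (S2) this does not increase $o(t)$. No set $A_\tau$ changes, and
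the schedule stays $p$-feasible. Let $f$ be the last free round with $f\le\tau$. If
$\LA(t)\le f$, then $o(t)\le f$. If $f<\LA(t)\le\tau$, then $o(t)\ge\LA(t)$ by (a).
Hence round $o(t)$ is free, and so $o(t)>\tau$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of Approximation}\label{sec-hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both optima are integers of size at most $n$. By the NP-completeness shown in
\cite{RW97}, neither problem has a fully polynomial time approximation scheme unless
P${}={}$NP. For {\sc Min Places} we prove more. The later sections do not depend on
this one.

\subsection{Constraint Satisfaction}

A {\em 2-CSP} $I$ consists of $k$ variables over an alphabet $\Sigma$ and a list of
constraints. Each constraint specifies the allowed pairs of values for two variables.

\begin{theorem}[Guruswami, Lin, Ren, Sun, and Wu \cite{GLRSW24}]\label{th-pih}
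Assume ETH. There is a constant $0<\gamma_0<1$ such that no algorithm of running time
$g(k)\cdot|I|^{\bigo(1)}$, for computable $g$, distinguishes satisfiable 2-CSPs from
those in which every assignment violates at least a fraction $\gamma_0$ of the constraints.
\end{theorem}

We first bound the number of constraints. Put $\gamma=\gamma_0/2$ and
$r_0=\max\{k^2,\lceil4/\gamma\rceil\}$. If a pair of variables carries a fraction
$\nu>0$ of all constraints, replace these by $\lceil\nu r_0\rceil$ copies of their
conjunction. We obtain $r$ constraints, where $r_0\le r\le2r_0$. Satisfiable instances
stay satisfiable, and in the other case every assignment violates at least
$\gamma_0r_0\ge\gamma r$ constraints. We may assume that every constraint allows some
pair and that $|\Sigma|\ge2$.

\subsection{Hardness Result}

For constraint $i\in[r]$ we create a set $S_i$ with one pallet for each allowed pair,
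as in \cite{FGLSS96}. Let $S$ be the disjoint union of these sets. We define a list
of {\em tests} $(a_j,B_j)$, $j\in[M]$. Here $B_j$ is a positive integer threshold, and
$a_1\le\cdots\le a_M$ are vectors of positive integers indexed by $S$. We write
$a_j(X)=\sum_{t\in X}a_j(t)$.

Encode the elements of $\Sigma$ by $\ell=\lceil\log|\Sigma|\rceil$ bits and let
$\Lambda=4r(\ell+2)$. Initially all entries are $1$. The tests are created in at most
$r^2$ {\em phases}, and the $x$-th phase uses the unit $\mu=\Lambda^x$. Entries that
are not mentioned keep their value.
\begin{itemize}
\item For every $i\in[r]$ there is a phase with one test. The entries of $S_i$ and the
threshold are $\mu$.
\item For all $i<i'$ and every variable $v$ shared by constraints $i$ and $i'$ there is
a phase with $2\ell$ tests. For $t\in S_i$, let $w(t)\in\{0,1\}^{2\ell}$ be the code of
the value which $t$ gives to $v$, followed by the complement of this code. For
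$t\in S_{i'}$ take the complement first and then the code. In the $d$-th test of the
phase, the entry of $t\in S_i\cup S_{i'}$ is $\mu\,(d+w_d(t))$, and the threshold is
$\mu\,(2d+1)$.
\end{itemize}
Before a phase with unit $\mu$, all entries are at most $(2\ell+1)\mu/\Lambda<\mu$.
Within a phase $d+w_d(t)$ does not decrease. So the vectors are indeed non-decreasing.

Let $\sigma=a_M(S)$ and $s=\sigma+1$. Sequence $q$ has one part for every test. Part
$j$ begins with as many bins as are needed to bring the weight of every $t\in S$ to
$a_j(t)$. Then come the first bins of $F_j=\sigma-a_j(S)+B_j$ new {\em filler} pallets,
ending at position $\tau_j$, and then the second and last bins of these fillers. After
part $M$ we append one more bin for every $t\in S$. Since
$(\ell+2)^{r^2}\le(r^2)!\,e^{\ell+2}$, the construction takes time
$g(k)\cdot|I|^{\bigo(1)}$ for a computable $g$.

\begin{theorem}\label{th-hard}
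Assume ETH. There is a constant $\eps>0$ such that {\sc Min Places} has no polynomial
time $(1+\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
A satisfying assignment selects a set $X$ with one pallet from every $S_i$, and
$a_j(X)\ge B_j$ for all $j$. Start the pallets of $X$ in round $1$, and every other
pallet $t$ in round $\LA(t)$. Then $|A_\tau|\le r$ for all $\tau$. Within part $j$ we
have $W(\tau)\le F_j+a_j(S\setminus X)\le\sigma$, and after part $M$ we have
$W(\tau)\le a_M(S)=\sigma$. Thus $p^*(q,s)\le r+1$.

Conversely, consider a $p$-feasible schedule of load at most $\sigma$, where
$p<(1+\gamma)r\le2r$. The set $X=S\cap O_{\tau_M}$ is contained in $A_{\tau_M}$, so
$|X|\le p$. At time $\tau_j$ at most $p$ fillers of part $j$ have been started. Hence
$\sigma\ge F_j-p+a_j(S\setminus X)$, that is, $a_j(X)\ge B_j-p$. Let $\mu$ be the
unit of test $j$, and let $X'$ be the part of $X$ whose entries are set in its
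phase. Then
\[
a_j(X')\;\ge\;B_j-2r-2r(2\ell+1)\mu/\Lambda\;>\;B_j-\mu .
\]
Both $a_j(X')$ and $B_j$ are multiples of $\mu$, so $a_j(X')\ge B_j$.

By the phases of the first kind, $X$ meets every $S_i$. So fewer than $\gamma r$ of the
sets $S_i$ contain more than one pallet of $X$. Suppose that $X\cap S_i=\{t\}$ and
$X\cap S_{i'}=\{t'\}$, and that the two constraints share a variable. The phase for this
variable gives $w_d(t)+w_d(t')\ge1$ for all $d$. Both words have exactly $\ell$ ones.
So they are complementary, and $t$ and $t'$ agree on the variable. Hence there is an
assignment which violates fewer than $\gamma r$ constraints.

Since $r\ge4/\gamma$, we have $(1+\gamma/2)(r+1)<(1+\gamma)r$. By Theorem \ref{th-pih}
the statement holds for $\eps=\gamma/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rounding of Linear Programming Solutions}\label{sec-round}
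%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $T$ is any finite set of pallets, and the weights are arbitrary
non-decreasing functions $c_t:[n]\to\mathbb{Q}_{\ge0}$. All input numbers are
rational. Inequalities between functions of time are meant to hold at every time.

\subsection{Plans}

A {\em plan} $y$ consists of a non-increasing function $y_t:[n]\to[0,1]$ for every
$t\in T$. The entry $y_t(\tau)$ is the extent to which pallet $t$ is still waiting at
time $\tau$. The {\em count} and the {\em load} of $y$ are
\[
N_y(\tau)=\sum_{t}y_t(\tau)\qquad\text{and}\qquad W_y(\tau)=\sum_{t}c_t(\tau)\,y_t(\tau).
\]
A large count saves places, and a small load saves storage.

Pallet $t$ is {\em fractional} at $\tau$ if $0<y_t(\tau)<1$. The times at which this
holds form an interval. The {\em depth} of $y$ is the largest number of pallets that
are fractional at the same time, and $y$ is {\em integral} if its depth is $0$. Plan
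$y$ is {\em $w$-light} if $c_t(\tau)\le w$ whenever $t$ is fractional at $\tau$. A
plan $z$ is a {\em refinement} of $y$ if $z_t(\tau)=y_t(\tau)$ whenever
$y_t(\tau)\in\{0,1\}$. Refinement is transitive, preserves $w$-lightness, and does not
increase the depth.

We will repeatedly use the following standard fact on intervals.

\begin{lemma}\label{le-cover}
Given a finite family of intervals and a positive integer $h$, one can select a
subfamily in polynomial time with the following properties. Every point lies in at most
$2h$ selected intervals. If a point lies in fewer than $h$ selected intervals, then all
intervals containing it are selected.
\end{lemma}

\begin{proof}
Repeat $h$ times: among the intervals not yet selected, select an inclusion-minimal
subfamily with the same union. Of three intervals with a common point, one is contained
in the union of the other two. So each repetition covers a point at most twice. A point
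of an interval that is never selected is covered in every repetition.
\end{proof}

\begin{lemma}\label{le-shift}
Let $Y$ be an integral refinement of a plan $y$, let $\theta\ge0$, and let $h$ be a
positive integer. In polynomial time $Y$ can be changed into another integral
refinement of $y$ by either of the following operations. Both change at most $2h$
entries at every time.
\begin{itemize}
\item {\sc Delay}$(\theta,h)$ only changes entries of weight at most $\theta$, from $0$
to $1$. If fewer than $h$ entries change at time $\tau$, then afterwards $Y_t(\tau)=1$
for all $t$ with $0<y_t(\tau)<1$ and $c_t(\tau)\le\theta$.
\item {\sc Advance}$(\theta,h)$ only changes entries of weight at least $\theta$, from $1$
to $0$. If fewer than $h$ entries change at time $\tau$, then afterwards $Y_t(\tau)=0$
for all $t$ with $0<y_t(\tau)<1$ and $c_t(\tau)\ge\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
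The set $\{\tau\mid 0<y_t(\tau)<1,\ Y_t(\tau)=0,\ c_t(\tau)\le\theta\}$ is empty or an
interval that begins at the first zero of $Y_t$. So $Y_t$ stays non-increasing if we
set it to $1$ on this interval. Do this for the intervals selected by Lemma
\ref{le-cover}. For {\sc Advance} use the intervals
$\{\tau\mid 0<y_t(\tau)<1,\ Y_t(\tau)=1,\ c_t(\tau)\ge\theta\}$, which end at the last
one of $Y_t$.
\end{proof}

\subsection{Rounding with a Given Price}

The first rounding has an error that depends on the number of time steps. Its important
property is (\ref{eq-price}): if a place is valued at $\lambda$ units of storage, then
the rounding causes no loss at any time. We put
$\Gamma(J,R)=12J^2(\lceil\log R\rceil+1)^2$.

\begin{lemma}\label{le-price}
Let $y$ be a plan for which all weights belong to a set $\Theta$ of $J$ numbers.
Suppose that $[n]$ is divided into at most $R$ intervals, on each of which every $y_t$
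and the weight of every fractional pallet are constant. For every $\lambda\ge0$ one can
compute in polynomial time an integral refinement $Y$ of $y$, constant on these
intervals, such that the errors
$e_\theta(\tau)=\sum_{t:\,c_t(\tau)=\theta}(Y_t(\tau)-y_t(\tau))$ satisfy
$\sum_{\theta\in\Theta}|e_\theta|\le\Gamma(J,R)$ and
\begin{equation}\label{eq-price}
(W_Y-W_y)+\lambda\,(N_y-N_Y)\;=\;\sum_{\theta\in\Theta}(\theta-\lambda)\,e_\theta\;\le\;0 .
\end{equation}
\end{lemma}

\begin{proof}
By keeping one time from each interval we may assume that $n=R$. Let
$L=\lceil\log R\rceil+1$. Put $y_t(0)=1$, $y_t(R+1)=0$, and
$x_{t,i}=y_t(i)-y_t(i+1)$ for $0\le i\le R$. Then $\sum_ix_{t,i}=1$ and
$y_t(\tau)=\sum_{i\ge\tau}x_{t,i}$. For a variable $x_{t,i}$ and $\theta\in\Theta$, the
times $\tau\le i$ with $0<y_t(\tau)<1$ and $c_t(\tau)=\theta$ form an interval. Split it
into at most $2L$ dyadic intervals. For a dyadic interval $Z$, let the {\em group}
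$(\theta,Z)$ consist of the variables whose splitting for $\theta$ uses $Z$. Every
variable lies in at most $d=2JL$ groups.

We round $x$ as in \cite{BF81,KLRTVV87}. Variables of value $0$ or $1$ are fixed.
Suppose that $f>0$ variables are not yet fixed. They belong to at most $f/2$ pallets,
and fewer than $f/2$ groups contain more than $2d$ of them. So we can move them in a
direction that preserves the sums of these pallets and groups, until one more variable
becomes fixed. At the end $x$ is integral, and the sum of every group has changed by at
most $2d$. Then $Y_t(\tau)=\sum_{i\ge\tau}x_{t,i}$ is an integral refinement of $y$,
because variables of value $0$ stayed $0$. The error $e_\theta(\tau)$ is the total
change of the $L$ groups $(\theta,Z)$ with $\tau\in Z$. Thus $|e_\theta|\le h:=4JL^2$.

Now apply {\sc Delay}$(\theta,h)$ for all $\theta\in\Theta$ with $\theta<\lambda$, in
increasing order. We claim that after the operation for $\theta$ we have
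$\sum_{\theta'\le\theta}e_{\theta'}\ge0$. Before it, the sum over $\theta'<\theta$ is
non-negative by induction, and $e_\theta\ge-h$ is still unchanged. So the claim holds
at the times at which at least $h$ entries change. At all other times every entry of weight at
most $\theta$ satisfies $Y_t(\tau)\ge y_t(\tau)$, and the claim holds again. Later
{\sc Delay} operations preserve it.

In the same way apply {\sc Advance}$(\theta,h)$ for all $\theta>\lambda$, in decreasing
order. This gives $\sum_{\theta'\ge\theta}e_{\theta'}\le0$ for all $\theta>\lambda$. The
two series of operations touch different entries. Therefore
\[
\sum_{\theta}(\theta-\lambda)e_\theta
=\int_\lambda^\infty\sum_{\theta\ge\xi}e_\theta\,d\xi-\int_0^\lambda\sum_{\theta\le\xi}e_\theta\,d\xi\le0 .
\]
There are at most $J$ operations, so $\sum_\theta|e_\theta|\le Jh+2Jh=\Gamma(J,R)$.
\end{proof}

\subsection{Plans of Bounded Depth}

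Next we make the error depend on the depth instead of the number of time steps. We
split the pallets into small blocks. Each block is rounded with a price that
counteracts the errors of the blocks rounded before it.

\begin{lemma}\label{le-depth}
There is a positive integer $\kappa$ with the following property. Let $y$ be a
$w$-light plan of depth at most $D$, where $w>0$ and $D\ge2$ is an integer, and let
$0<\eta\le1$. In time polynomial in the input size and $1/\eta$ one can compute an
integral refinement $Y$ of $y$ with
\[
N_Y\ge N_y\qquad\text{and}\qquad W_Y\le(1+\eta)\,W_y+w\cdot\Big(\frac{2\log D}{\eta}\Big)^{\kappa}.
\]
\end{lemma}

\begin{proof}
By scaling let $w=1$. Put $\beta=\eta/12$ and $\rho=(1+\beta)/(1-\beta)$, so that
$\rho^3\le1+\eta$.

\smallskip\noindent{\em Discretization.}
Let $z_t(\tau)=\min\{1,\lceil D\rho\,y_t(\tau)\rceil/D\}$. This is a refinement of $y$
with $z\ge y$ and $W_z\le\rho W_y+1$, and $z_t(\tau)\ge\rho\,y_t(\tau)$ if
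$z_t(\tau)<1$. Let $\Theta$ consist of $0$ and all numbers $(1+\beta)^j/D\le1$ with
$j=0,1,\ldots$ It has $J=\bigo(\beta^{-1}\log D)$ elements. Let $\hat c_t(\tau)$ be the
largest element of $\Theta$ that is at most $c_t(\tau)$. For fractional entries we have
\begin{equation}\label{eq-chat}
\hat c_t(\tau)\le c_t(\tau)\le(1+\beta)\,\hat c_t(\tau)+1/D .
\end{equation}

For pallets that are never fractional in $z$ we put $Y_t=z_t$. If $t$ is fractional in
$z$ exactly at the times $i+1,\ldots,j$, we call $[i,j]$ its {\em span}. Its {\em
breakpoints} are $i$, $j$, and all integers $x$ with $i<x<j$ for which the pair
$(z_t,\hat c_t)$ differs at the times $x$ and $x+1$. By monotonicity there are at most
$B=D+J$ breakpoints. Every integer lies in at most $2D$ spans.

\smallskip\noindent{\em Blocks.}
Let $P_0=\{0,n\}$. For $g=0,\ldots,n-1$, {\em generation} $G_g$ consists of the pallets
whose span meets $P_g$ and which are in no earlier generation. We obtain $P_{g+1}$ from
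$P_g$ by adding the point $g+1$ and all breakpoints of the pallets in $G_g$. Since
$P_{n-1}=\{0,\ldots,n\}$, every pallet with a span is in some generation.

Generation $G_0$ has at most $4D$ pallets. It forms one {\em block}, with {\em cell}
$[n]$. For $g\ge1$, the span of a pallet in $G_g$ lies strictly between two
consecutive points $i<j$ of $P_{g-1}$. The pallets of $G_g$ with the same $i$ and $j$
form a block, with cell $\{i+1,\ldots,j\}$. Blocks of the same generation have
disjoint cells.

Such a block is small. Each of its spans contains a point of $P_g$ strictly between $i$ and $j$.
This point is $g$ or a breakpoint of a pallet in $G_{g-1}$. The span of the latter
pallet meets $P_{g-1}$, and so it contains $i$ or $j$. Hence there are at most $1+4DB$
such points, and the block has at most $2D(1+4DB)$ pallets. Thus the breakpoints of
any block divide $[n]$ into at most $R=1+2DB(1+4DB)$ intervals. Let
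$\Gamma=\Gamma(J,R)$.

\smallskip\noindent{\em Prices.}
We round $z$ on every block $H$ by Lemma \ref{le-price}, using the weights $\hat c$ and
a price $\lambda_H$ to be chosen. Let
\[
u_H=\sum_{t\in H}\hat c_t\,(Y_t-z_t)\qquad\text{and}\qquad v_H=\sum_{t\in H}(z_t-Y_t).
\]
These functions vanish outside the cell of $H$ and change only at breakpoints of $H$.
They satisfy $|u_H|,|v_H|\le\Gamma$ and $u_H+\lambda_Hv_H\le0$.

Even and odd generations are treated separately. Fix a parity and round its blocks in
order of increasing generation. Let $\alpha=\beta/\Gamma$. We maintain the positive
functions
\[
U=\prod_H(1+\alpha u_H)\qquad\text{and}\qquad V=\prod_H(1+\alpha v_H),
\]
where $H$ ranges over the blocks of this parity that have been rounded. Let $H$ be the
next block and $g$ its generation. All breakpoints of generations at most $g-2$ belong
to $P_{g-1}$, and the other blocks of generation $g$ do not affect the cell of $H$. So
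$U$ and $V$ are constant on this cell. We choose $\lambda_H$ as the value of $V/U$ on
it. Then rounding $H$ changes $U+V$ on the cell by
$\alpha U\,(u_H+\lambda_Hv_H)\le0$, and nowhere else. Hence $U+V\le2$ throughout.

Since $|\alpha u_H|\le\beta$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$\alpha\sum_H(u_H-\beta|u_H|)\le\ln U\le1$. The same holds for the $v_H$. Adding both
parities gives
\begin{equation}\label{eq-regret}
\sum_Hu_H\le\beta\sum_H|u_H|+\frac{2\Gamma}{\beta}\qquad\text{and}\qquad
\sum_Hv_H\le\beta\sum_H|v_H|+\frac{2\Gamma}{\beta}.
\end{equation}

\smallskip\noindent{\em Total error.}
Fix a time, and let $F$ be the set of pallets that are fractional in $z$ at this time.
We have $\sum_H|u_H|\le\sum_{t\in F}\hat c_t(Y_t+z_t)$ and
$\sum_H|v_H|\le\sum_{t\in F}(Y_t+z_t)$. So (\ref{eq-regret}) yields
\[
\sum_{t\in F}\hat c_tY_t\le\rho\sum_{t\in F}\hat c_tz_t+\frac{4\Gamma}{\beta}
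\qquad\text{and}\qquad
\sum_{t\in F}Y_t\ge\frac1\rho\sum_{t\in F}z_t-\frac{2\Gamma}{\beta}\ge\sum_{t\in F}y_t-\frac{2\Gamma}{\beta}.
\]
Outside $F$ we have $Y_t=z_t\ge y_t$. With (\ref{eq-chat}) and $|F|\le D$ we conclude that
\[
N_Y\ge N_y-2\Gamma/\beta\qquad\text{and}\qquad
W_Y\le\rho^2W_z+8\Gamma/\beta+1\le\rho^3W_y+\bigo(\Gamma/\beta).
\]
Finally we apply {\sc Delay}$(1,\lceil2\Gamma/\beta\rceil)$ to $Y$ as a refinement of
$y$. At every time either the count grows by at least $2\Gamma/\beta$, or $Y_t\ge y_t$
for all $t$. So $N_Y\ge N_y$, and the load grows by $\bigo(\Gamma/\beta)$. The lemma
follows, since $\Gamma/\beta$ is bounded by a polynomial in $\log D$ and $1/\eta$.
\end{proof}

\subsection{Reducing the Depth}

The depth may still be large, because many pallets of tiny weight can be fractional at
once. But at such a time we can save places at almost no cost in storage. These
places are then used to start the heavier pallets.

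\begin{lemma}\label{le-reduce}
There is a constant $D_0$ with the following property. Given a $1$-light plan $y$ of
depth $D\ge D_0$ with $W_y\le2$, one can compute in polynomial time a refinement $y'$
of depth at most $\sqrt D$ with $N_{y'}\ge N_y$ and $W_{y'}\le W_y+9/\log D$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log D\rceil$ and $K=\ell\,(4\ell^2)^\kappa$. We choose $D_0$ so that
$\ell\ge5$ and $18K^2\ell\le\sqrt D$ for all $D\ge D_0$. By Lemma \ref{le-depth} with
$\eta=1/\ell$, a $(1/K)$-light plan $x$ of depth at most $D^2$ has an integral
refinement $X$ with
\begin{equation}\label{eq-stage}
N_X\ge N_x\qquad\text{and}\qquad W_X\le W_x+(W_x+1)/\ell .
\end{equation}

Replace every pallet $t$ by $K$ copies, each with weights $c_t/K$ and entries $y_t$.
This plan is $(1/K)$-light. It has depth $KD\le D^2$, count $KN_y$, and load $W_y$.
Round it according to (\ref{eq-stage}), and then apply {\sc Delay}$(\theta,h)$ with
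$h=3K^2$ and $\theta=1/(h\ell)$. Let $z_t$ be the average of the resulting entries of
the copies of $t$. Then $z$ is a refinement of $y$ whose entries are multiples of
$1/K$, and
\[
N_z\ge N_y,\qquad W_z\le W_y+3/\ell+2h\theta=W_y+5/\ell\le3 .
\]
Call a time {\em slack} if {\sc Delay} changed at least $h$ entries at it, and {\em
tight} otherwise. At a slack time $N_z\ge N_y+3K$. At a tight time, every pallet $t$
that is fractional in $z$ has $c_t/K>\theta$, and so it contributes more than $\theta$
to $W_z$. Hence at most $3/\theta=9K^2\ell$ pallets are fractional at a tight time.

Let $F$ be the set of pallets that are fractional in $z$ at some tight time. For
$t\in F$ we put $y'_t=z_t$. If $t\in F$ is fractional at $\tau$, then it is also
fractional at the last tight time up to $\tau$ or at the first tight time from $\tau$ on.
So the restriction of $z$ to $F$ has depth at most $18K^2\ell\le\sqrt D$.

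For the pallets outside $F$, set all fractional entries of weight greater than $1/K$
to $0$. The result is a plan, since weights do not decrease. The count drops only at
slack times, and by at most $KW_z\le3K$. So it remains at least $N_y$. The restriction to
$T\setminus F$ is now $(1/K)$-light, has depth at most $D$, and has load at most $3$. We
round it according to (\ref{eq-stage}), which adds at most $4/\ell$ to the load. This
defines $y'$ outside $F$.
\end{proof}

\begin{theorem}\label{th-round}
For every $0<\eps\le1$ there is a number $0<\delta\le1$, with $1/\delta$ polynomially
bounded in $1/\eps$, such that the following holds. Given $\sigma>0$ and a
$\delta\sigma$-light plan $y$ with $W_y\le\sigma$, one can compute an integral
refinement $Y$ with
\[
N_Y\ge N_y\qquad\text{and}\qquad W_Y\le(1+\eps)\,\sigma
\]
in time polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{proof}
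By scaling let $\sigma=1$. Put $\ell=\lceil\max\{\log D_0,36/\eps\}\rceil$ and
$\delta=(\eps/4)\cdot(16\ell/\eps)^{-\kappa}$. Apply Lemma \ref{le-reduce} as long as
the depth exceeds $2^\ell$. Every application at least halves the logarithm of the
depth. So after any number of applications the load has grown by at most
$(9/\ell)(1+\frac12+\frac14+\cdots)\le\eps/2$, and in particular it stays below $2$.
Then apply Lemma \ref{le-depth} with $D=2^\ell$, $w=\delta$, and $\eta=\eps/8$. The
count never decreases, and the final load is at most
$(1+\eps/8)(1+\eps/2)+\eps/4\le1+\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation Schemes for the Single-Line Stack-Up Problem}\label{sec-algo}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We return to a sequence $q$ of bins. Theorem \ref{th-round} deals neither with heavy
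pallets nor with condition (S2). Both can be handled with a constant number of spare
places. We will show that in some almost optimal schedule, at every time either these
spare places exist or the set $O_\tau$ belongs to a family of polynomial size.

\subsection{The Decision Graph}

Fix $0<\eps\le1$, take $\delta$ from Theorem \ref{th-round}, and let
$h=\lceil1/\delta\rceil+1$. For a positive integer $\sigma_0$, which is a guess of the
optimal load, we put
\[
\sigma=(1+\eps)\,\sigma_0\qquad\text{and}\qquad\theta=\frac{\eps\,\sigma_0}{2h}.
\]
The vertices of the {\em decision graph} $G(\sigma_0)$ are the pairs $(\tau,O)$ with
$0\le\tau\le n$ and $O\subseteq T$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(D1)] $|O\setminus C_\tau|\le p$ and $\sum_{t\notin O}c_t(\tau)\le\sigma$,
\item[(D2)] $O\cap C_\tau=C_f$ for some $0\le f\le\tau$, and
\item[(D3)] $c_t(\tau)>\theta$ for all $t\in O\setminus C_\tau$.
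\end{itemize}
In particular $(0,\emptyset)$ and $(n,T)$ are vertices. A vertex is determined by
$\tau$, $f$, and the set of pallets $t\notin O\cup C_\tau$ with $c_t(\tau)>\theta$. By
(D1) this set has at most $\sigma/\theta\le4h/\eps$ elements. So all vertices can be
listed in time $n^{\bigo(h/\eps)}$.

Let $(\tau,O)$ and $(\tau',O')$ be vertices with $\tau<\tau'$ and $O\subseteq O'$. They
are joined by a {\em short arc} if $\tau'=\tau+1$ and
\[
(O'\setminus O)\cap C_{\tau'}=\emptyset\qquad\text{or}\qquad|O\setminus C_{\tau'}|\le p-1 .
\]
They are joined by a {\em long arc} if $\tau'\ge\tau+2$, $C_{\tau'}\subseteq O'$, and
there is a plan $y$ on the times $\tau<i<\tau'$ such that for all these $i$
\begin{eqnarray}
y_t(i)&=&1\qquad\text{for all }t\notin O',\label{lp1}\\
y_t(i)&=&0\qquad\text{for all }t\in O\cup C_i\text{ and all }t\in O'\text{ with }c_t(i)>\delta\sigma,\label{lp2}\\
N_y(i)&\ge&m-|C_i|-(p-1),\label{lp3}\\
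W_y(i)&\le&\sigma.\label{lp4}
\end{eqnarray}
This is a linear program of polynomial size. Thus $G(\sigma_0)$ can be constructed in time
$n^{\bigo(h/\eps)}$.

\begin{lemma}\label{le-sound}
From a path from $(0,\emptyset)$ to $(n,T)$ in $G(\sigma_0)$ one can compute in
polynomial time a $p$-feasible schedule of load at most $(1+\eps)\sigma$.
\end{lemma}

\begin{proof}
For every vertex $(\tau,O)$ of the path put $O_\tau=O$. At these times (D1) gives (S1)
and the bound on the load. A short arc guarantees (S2) for its round.

Consider a long arc from $(\tau,O)$ to $(\tau',O')$. By (\ref{lp1}) and (\ref{lp2})
its plan $y$ is $\delta\sigma$-light. Let $Y$ be the refinement from Theorem
\ref{th-round}, and put $O_i=\{t\mid Y_t(i)=0\}$ for $\tau<i<\tau'$. These sets form a
chain, and $O\cup C_i\subseteq O_i\subseteq O'$. We have $W(i)=W_Y(i)\le(1+\eps)\sigma$,
and $|A_i|=m-N_Y(i)-|C_i|\le p-1$ by (\ref{lp3}). For every round $i$ with
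$\tau<i\le\tau'$, at least one of $i-1$ and $i$ lies strictly between $\tau$ and $\tau'$. So all these
rounds are free, and (S2) holds for them.
\end{proof}

\begin{lemma}\label{le-complete}
If $q$ has a $p$-feasible schedule of load at most $\sigma_0$, then $G(\sigma_0)$ has a
path from $(0,\emptyset)$ to $(n,T)$.
\end{lemma}

\begin{proof}
Let $o$ be such a schedule. For every pallet $t$, the set
$L_t=\{\tau\mid t\in A_\tau,\ c_t(\tau)\le\theta\}$ is empty or an interval that begins
at $o(t)$. Apply Lemma \ref{le-cover} with our value $h$ to the non-empty sets $L_t$. For every
selected interval replace $o(t)$ by $1+\max L_t\le\LA(t)$. The load grows by at most
$2h\theta$, so it is at most $\sigma$. The sets $A_\tau$ only shrink, so free rounds
stay free. If a pallet $t$ is moved to round $\LA(t)$, then this round was already
free by Lemma \ref{le-normal}(a). Hence the new schedule is $p$-feasible. We make it
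normal by Lemma \ref{le-normal}(b). From now on $O_\tau$ and $A_\tau$ refer to this
normal schedule.

Call a time {\em slack} if it lies in at least $h$ selected intervals, and {\em tight}
otherwise. The times $0$ and $n$ are tight. At a slack time $\tau$ we have
$|A_\tau|\le p-h$. At a tight time $\tau$ all intervals containing $\tau$ were selected,
so $(\tau,O_\tau)$ satisfies (D3). It also satisfies (D1) and (D2), and thus it is a vertex.

It remains to join the vertices of two consecutive tight times $\tau<\tau'$. If
$\tau'=\tau+1$, then (S2) gives a short arc. Otherwise all times strictly between them
are slack, so all rounds $i$ with $\tau<i\le\tau'$ are free. By normality
$C_i\subseteq O_i$ for these $i$. For $\tau<i<\tau'$ we define
\[
y_t(i)=\begin{cases}
0,&\text{if }t\in O_i,\text{ or if }t\in O_{\tau'}\text{ and }c_t(i)>\delta\sigma,\\
1,&\text{otherwise.}
\end{cases}
\]
This is a plan, and it satisfies (\ref{lp1}), (\ref{lp2}), and (\ref{lp4}). Since
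$W(i)\le\sigma$, at most $1/\delta$ pallets outside $O_i$ have weight greater than
$\delta\sigma$. Therefore
\[
N_y(i)\;\ge\;m-|C_i|-|A_i|-1/\delta\;\ge\;m-|C_i|-(p-h)-1/\delta\;\ge\;m-|C_i|-(p-1),
\]
which is (\ref{lp3}). So there is a long arc.
\end{proof}

\subsection{Minimizing the Storage Capacity}

The complete method is shown in Figure \ref{fig-alg}.

\begin{figure}[ht]
\hrule
{\strut\footnotesize \bf Algorithm {\sc Approximate Storage}}
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
if removing the bins in their given order is a $(1,p)$-processing, return it\\
for $\sigma_0:=1$ to $n$ do\\
\> construct the decision graph $G(\sigma_0)$\\
\> if it has a path from $(0,\emptyset)$ to $(n,T)$\\
\>\> turn the path into a schedule by Lemma \ref{le-sound}\\
\>\> return the processing given by Lemma \ref{le-schedule}
\end{tabbing}
\hrule
\caption{The approximation scheme for {\sc Min Storage}.}
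\label{fig-alg}
\end{figure}

\begin{theorem}\label{th-ptas}
{\sc Min Storage} has a polynomial time approximation scheme. For every sequence $q$ of
$n$ bins, every $p\ge1$, and every $0<\eps\le1/2$, an $(s,p)$-processing with
$s\le(1+\eps)\,s^*(q,p)$ can be computed in time $n^{(1/\eps)^{\bigo(1)}}$.
\end{theorem}

\begin{proof}
Let $s^*=s^*(q,p)\le n$. If $s^*=1$, the algorithm is exact. Otherwise Lemmas
\ref{le-schedule} and \ref{le-complete} show that it finds a path for some
$\sigma_0\le s^*-1$. By Lemmas \ref{le-sound} and \ref{le-schedule} it returns an
$(s,p)$-processing with $s\le1+(1+\eps)^2(s^*-1)\le(1+3\eps)s^*$. The running time is
$n^{\bigo(h/\eps)}$, and $h$ is polynomially bounded in $1/\eps$. Now replace $\eps$ by
$\eps/3$.
\end{proof}

\begin{remark}
The multi-line plant described in \cite{GRW15} has a cyclic storage conveyor that feeds
several buffer conveyors. Suppose that we model the cyclic conveyor as a random access
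storage, and that the buffers hold $B\ge1$ bins in total. If this system can process $q$ with
$p$ places and cyclic capacity $s_0$, then $s^*(q,p)\le s_0+B$, because every bin that
is stacked is among the first $s_0+B$ unstacked ones. Conversely, the system can imitate a
single-line processing by passing the bins through a buffer one at a time. So Theorem
\ref{th-ptas} controls it with $p$ places and cyclic capacity at most $(1+\eps)(s_0+B)$.
\end{remark}

\subsection{Minimizing the Number of Stack-Up Places}

Now the storage capacity has to be respected exactly. For this we use Lemma
\ref{le-price} with price $0$.

\begin{theorem}\label{th-places}
Let $q$ be a sequence of $n$ bins, $s\ge1$, $p^*=p^*(q,s)$, and $0<\eps\le1$. One can
compute an $(s,p)$-processing
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] with $p\le(1+\eps)p^*+\bigo(\eps^{-2}\log^4n)$ in time polynomial in $n$ and
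$1/\eps$, and
\item[(b)] with $p\le(1+\eps)p^*$ in time $n^{\bigo(\eps^{-3}\log^4n)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By linear programming we find a plan $y$ that minimizes $\pi$ subject to
\[
y_t(\tau)=0\ \text{ for }t\in C_\tau,\qquad W_y(\tau)\le s-1,\qquad
\sum_{t\notin C_\tau}(1-y_t(\tau))\le\pi
\]
for all $\tau\in[n]$. An optimal schedule gives a feasible solution, with $y_t(\tau)=1$ if
$t\notin O_\tau\cup C_\tau$ and $y_t(\tau)=0$ otherwise. So $\pi\le p^*$.

Let $z_t=\max\{0,1-(1+\eps)(1-y_t)\}$. This is a refinement of $y$ with $z\le y$. Obtain
$\hat c$ by rounding all non-zero weights down to powers of $1+\eps$. There are
$J=\bigo(\eps^{-1}\log n)$ different values. Apply Lemma \ref{le-price} to $z$ and
$\hat c$, with $R=n$ and $\lambda=0$. Let $Y$ be the result, and let
$\Gamma=\Gamma(J,n)=\bigo(\eps^{-2}\log^4n)$. Fix a time and let $F$ be the set of
pallets that are fractional in $z$ at this time. By (\ref{eq-price}),
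\[
\sum_{t\in F}c_t(1-Y_t)\ge\sum_{t\in F}\hat c_t(1-Y_t)\ge\sum_{t\in F}\hat c_t(1-z_t)
=(1+\eps)\sum_{t\in F}\hat c_t(1-y_t)\ge\sum_{t\in F}c_t(1-y_t).
\]
Outside $F$ we have $Y_t=z_t\le y_t$. Hence $W_Y\le W_y\le s-1$. The schedule given by
$O_\tau=\{t\mid Y_t(\tau)=0\}$ satisfies
$|A_\tau|\le\sum_{t\notin C_\tau}(1-z_t(\tau))+\Gamma\le(1+\eps)p^*+\Gamma$. One more
place makes all rounds free. So it is $p$-feasible for some
$p\le(1+\eps)p^*+\Gamma+1$.

(b) For a given $p$, an $(s,p)$-processing can be found or excluded in time
$n^{\bigo(p)}$, cf.\ \cite{RW97}. Indeed, there are $n^{\bigo(p)}$ pairs $(\tau,O)$ that
satisfy (D2), and (D1) with $\sigma=s-1$. By Lemmas \ref{le-schedule} and
\ref{le-normal} it suffices to search for a path of short arcs among them. We do this
for all $p\le(\Gamma+1)/\eps$ in increasing order. If some test succeeds, we have an
optimal processing. Otherwise $\Gamma+1\le\eps p^*$, and (a) uses at most
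$(1+2\eps)p^*$ places. Now replace $\eps$ by $\eps/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Outlook}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Each of the two resources of a single-line palletizer can be minimized up to a factor
of $1+\eps$ without exceeding the other one. For the storage capacity this takes
polynomial time. For the number of places it takes quasi-polynomial time, and under
ETH polynomial time does not suffice. Table \ref{tab-sum} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
approximation scheme & fully polynomial & polynomial & quasi-polynomial\\
\hline
{\sc Min Storage} & no, unless P${}={}$NP & yes (Theorem \ref{th-ptas}) & yes\\
{\sc Min Places} & no, unless P${}={}$NP & no, under ETH (Theorem \ref{th-hard}) & yes (Theorem \ref{th-places})\\
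\hline
\end{tabular}
\caption{Approximability of the single-line stack-up problem. The first column follows
from \cite{RW97}.}
\label{tab-sum}
\end{table}

The exponent in Theorem \ref{th-ptas} is far too large for use in a real plant. We do
not know whether a running time of the form $g(\eps)\cdot n^{\bigo(1)}$ is possible.
For {\sc Min Places} it remains open whether some constant factor can be achieved in
polynomial time.

Our schemes do not cover the FIFO problem of \cite{GRW15}. A common generalization of
both models has $k$ conveyors, on each of which the first $s$ bins can be reached. It
would be interesting to know whether Theorem \ref{th-ptas} extends to this model for
every fixed $k$. The difficulty is that a long arc would then have to choose the
interleaving of the conveyors together with the plan.

\end{document}
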